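# Shifted Valleys: A Random Shift Forces Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

A popular account of generalization pictures the training loss as a randomly shifted copy of the population loss. He, Huang and Yuan (2019) combined this picture with a second hypothesis, that minima are asymmetric valleys, to explain why weight averaging helps. We ask which landscapes sampling can shift in the first place. We prove that a continuous loss with an exact, nondegenerate shift is convex, and is either quadratic or an asymmetric valley. With three or more i.i.d. samples, in any dimension, it is a sum of one dimensional quadratic and LINEX losses. This fails for two samples. In the asymmetric case the shift cannot be centered: the empirical minimizer is displaced toward the sharp side, and SGD averaging moves it toward the flat side. For approximate local shifts of a smooth loss, we show that the shift gap has order $n^{-1/2}$, has order $n^{-1}$, or vanishes.

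## 1 Introduction

Flat minima are often said to generalize well because they tolerate a horizontal displacement between the training and test losses (Keskar et al., 2017; Izmailov et al., 2018). He et al. (2019) formalized this as the *random shift assumption*, with a shift that is symmetric about zero. They also observed that minima of deep networks often have a steep side and a flat side. From these two hypotheses they deduced that a bias toward the flat side lowers the population loss.

The two hypotheses are not independent. The population loss is the expectation of the training loss, so a shifted landscape must equal an average of its own translates, up to a constant. This leads to two questions: (1) Which landscapes can sampling shift without changing their shape? (2) In those landscapes, is the flat side still the better side?

We answer the first question by a classification. Apart from quadratics, *every* shifted landscape is an asymmetric valley, and the mean shift points to its flat side. Convexity and smoothness are conclusions of the theorem. Once the training set has three samples, the shape is determined up to finitely many parameters, even if the dimension far exceeds the sample size.

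The answer to the second question is yes, but for a different reason than the one originally proposed. An exact shift that is symmetric about zero leaves nothing for a fixed bias to gain. The gain comes from the mean of the shift, which puts the empirical minimizer on the sharp side. We also show that averaging a bounded SGD trajectory gives a bias toward the flat side, in any dimension and at any learning rate.

Finally, we treat shifts that are only local and approximate. Whenever shifting removes the leading part of the discrepancy between the two losses, the best bias is asymptotically twice the one predicted by a centered shift. Otherwise the flat side can be the worse side.

## 2 Related Work

**Shift and asymmetry.** Bradley et al. (2021) and Gomez-Uribe (2022) study the cost of a train/test shift through second order expansions. Li et al. (2024) relate asymmetric directions to the signs of the weights. To our knowledge, no earlier work asks which landscapes are compatible with a shift.

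**SGD averaging.** He et al. (2019) prove a flat side bias along one direction, for a large slope ratio and small noise. Dieuleveut et al. (2020) expand the stationary bias of SGD in the learning rate, and we borrow their Markov chain viewpoint in Theorem 6(b). Nitanda et al. (2024) show that averaging approximately minimizes a smoothed objective. Our comparison is with the empirical minimizer, in expected population loss.

**Convolution equations.** Deny (1960) showed that nonnegative solutions of $\mathbb E\,h(w+\delta)=h(w)$ are mixtures of exponentials. Berger and Schilling (2021) and Grzywny and Kwaśnicki (2023) extend this to Lévy operators. Our equation has an additive constant. Taking differences removes the constant but destroys nonnegativity, and this is the main difficulty. The resulting convexity is analogous to that of global solutions of the obstacle problem (Caffarelli, 1998).

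**LINEX loss.** The LINEX loss is due to Varian (1975), and its optimal bias corrections are classical (Zellner, 1986). The closest precedent for Theorem 3 is the fact that a location family on the line which is a one-parameter exponential family is normal or log-gamma (Dynkin, 1951; Ferguson, 1962). We assume no likelihood or exponential form, and we use only an almost sure identity at one sample size.

## 3 Shifted Valleys

In this section we classify the landscapes that admit an exact shift.

**Preliminaries.** Let $f(x;w)\ge0$ be a loss that is continuous in $w\in\mathbb R^d$. For i.i.d. samples $x_1,\dots,x_n$, put
$$L(w)=\mathbb E f(x;w),\qquad \hat L(w)=\frac1n\sum_{i=1}^n f(x_i;w).$$
We assume that $L$ is finite and continuous and has a unique minimizer, which we place at $0$. We write $\bar Y$ for the sample mean of $Y(x)$, and
$$\chi(t)=e^t-1-t$$
for the LINEX function.

**Definition 1** (Asymmetric direction; He et al., 2019). A unit vector $u$ is $(r,p,c,\zeta)$-asymmetric at $w$ if $\partial_uL(w+lu)<p$ and $\partial_uL(w-lu)<-cp$ whenever $\zeta<l<r$.

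**Assumption 1** (Exact shift). There are a vector $\delta$ and a scalar $\kappa$, both functions of the sample, such that almost surely
$$\hat L(w)=L(w+\delta)-\kappa\quad\text{for all }w.$$
Moreover, $\mathbb E\|\delta\|^2<\infty$, and $\delta$ lies in any given affine hyperplane with probability zero.

The last condition holds if $\delta$ has a density. If the shift is confined to a subspace, one can apply the results to the restriction of $f$ to that subspace.

The empirical minimizer is $\hat w=-\delta$. The scalar $\kappa=L(0)-\min\hat L$ is integrable, because $0\le\min\hat L\le\hat L(0)$. With $\kappa_0=\mathbb E\kappa$, taking expectations gives
$$\mathbb E\,L(w+\delta)=L(w)+\kappa_0\quad\text{for all }w.\tag{1}$$
Define
$$m=\mathbb E\delta,\qquad \Lambda=\{\lambda\ne0:\ \mathbb E\,e^{\lambda\cdot\delta}=1\}.$$
By Jensen's inequality, $\lambda\cdot m<0$ for every $\lambda\in\Lambda$.

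### 3.1 A shift forces asymmetry

**Theorem 1** (Shape of a shifted valley). *Under Assumption 1,*
$$L(w)=L(0)+\tfrac12w^\top Qw+\int_\Lambda\chi(\lambda\cdot w)\,\nu(d\lambda)\tag{2}$$
*for a unique symmetric matrix $Q$ and a unique measure $\nu\ge0$. They satisfy*
$$Q\succeq0,\qquad Qm=0,\qquad \int|\lambda\cdot m|\,d\nu<\infty,\qquad \int\|\lambda\|^2e^{t\|\lambda\|}\,d\nu<\infty\ \text{ for all }t.$$
*In particular, $L$ is convex and real analytic, and it is quadratic if and only if $m=0$. Conversely, every function (2) with these properties satisfies (1) for some constant $\kappa_0$.*

The proof is in Appendix A. By the converse, every such shape occurs for $n=1$: take $f(x;w)=L(w+x)$, with $x$ distributed as $\delta$.

When $m\neq0$, put $u=m/\|m\|$, $\tau(\lambda)=-\lambda\cdot u>0$ and $p=\int\tau\,d\nu$. Differentiating (2) gives
$$\partial_uL(w)=p-\int\tau(\lambda)\,e^{\lambda\cdot w}\,\nu(d\lambda).\tag{3}$$

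**Corollary 2** (Shift implies asymmetry). *Suppose Assumption 1 holds and $L$ is not quadratic. On each line parallel to $u$, the loss has a unique minimizer $w_0$. With $h=\partial_u^2L(w_0)$, for all $l>0$,*
$$0<\partial_uL(w_0+lu)\le p(1-e^{-lh/p}),\qquad \partial_uL(w_0-lu)\le-p(e^{lh/p}-1).$$
*Hence $L(w_0+lu)<L(w_0-lu)$. For every $c>1$, the direction $u$ is $(r,p,c,\zeta)$-asymmetric at $w_0$, with $\zeta=(p/h)\log(1+c)$ and any $r>\zeta$.*

*Proof.* Along the line, (3) increases strictly from $-\infty$ to $p$. At its zero $w_0$, the measure $\rho=\tau e^{\lambda\cdot w_0}\nu/p$ is a probability measure, and $\int\tau\,d\rho=h/p$. For every real $l$, Jensen's inequality gives
$$\partial_uL(w_0+lu)=p\Big(1-\int e^{-l\tau}d\rho\Big)\le p(1-e^{-lh/p}).$$
All the claims follow. ∎

The same statements hold for $\hat L$, which is a translate of $L$ up to a constant.

### 3.2 Three samples force a product

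So far we have used only $\mathbb E\hat L=L$. The fact that $\hat L$ is a sum of independent terms gives much more.

**Definition 2** (LINEX valley). A function $L$ is a LINEX valley if there are linear coordinates $z_j=\lambda_j\cdot w$ on $\mathbb R^d$, an integer $0\le k\le d$ and constants $a_j>0$ such that
$$L(w)=L(0)+\sum_{j\le k}a_j\chi(z_j)+\tfrac12\sum_{j>k}z_j^2.$$

**Theorem 3** (Rigidity). *If Assumption 1 holds for some $n\ge3$, then $L$ is a LINEX valley, and for almost every $x$,*
$$f(x;w)=\sum_{j\le k}a_j\big(Y_j(x)e^{z_j}-z_j\big)+\tfrac12\sum_{j>k}\big(z_j+Z_j(x)\big)^2+C(x),\tag{4}$$
*where $Y_j>0$, $\mathbb EY_j=1$ and $\mathbb EZ_j=0$.*

*Conversely, (4) gives $\hat L=L(\cdot+\delta)-\kappa$ for every $n$, with $z_j(\delta)=\log\bar Y_j$ for $j\le k$ and $z_j(\delta)=\bar Z_j$ for $j>k$.*

The proof is in Appendix B.

**Remark on Theorem 3.** The number three is optimal. Let $x$ be a standard Gaussian, and take
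$$f(x;w)=e^{w_1-1/2}\cosh(w_2+x)-w_1+(w_2+x)^2,$$
so that $L=e^{w_1}\cosh w_2-w_1+w_2^2+1$. For $n=2$, the addition formula for $\cosh$ shows that Assumption 1 holds with
$$\delta=\Big(\log\cosh\frac{x_1-x_2}2-\frac12,\ \frac{x_1+x_2}2\Big).$$
Here $d=2$, while $\nu$ has two atoms and $Q$ has rank one. By the uniqueness in Theorem 1, $L$ is not a LINEX valley.

## 4 Shift and Generalization

We now compare $\hat w$ with $\hat w+b$ for a fixed bias $b$. Write $\mathcal R(b)=\mathbb E\,L(\hat w+b)$.

### 4.1 A symmetric shift gives no gain

The shift of He et al. (2019) takes finitely many values, so Theorem 1 does not apply to it. The following observation does, and it needs no form of Assumption 1.

**Proposition 4** (Reflection). *Let $\delta$ be symmetric about $m$ and let $\kappa$ be integrable. Suppose that almost surely $|L(w+\delta)-\kappa-\hat L(w)|\le\xi$ for $\|w\|\le R$. Then*
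$$\big|\mathbb E\,L(b-\delta)-L(b-2m)-\mathbb E\kappa\big|\le\xi\qquad\text{for }\|b-2m\|\le R.$$

*Proof.* Take expectations in the hypothesis at $w=b-2m$, and note that $b-2m+\delta$ has the same law as $b-\delta$. ∎

For $m=0$, no bias of norm at most $R$ improves on the shifted minimizer $-\delta$ by more than $2\xi$. So the strict gain in Theorem 1 of He et al. cannot come from an exact symmetric shift produced by sampling. Their proof in effect holds $\hat L$ fixed and lets $L$ vary, which is a Bayesian reading of the shift.

### 4.2 The flat side is still better

In an asymmetric shifted valley, $\mathbb E\hat w=-m$ lies on the sharp side. A bias can correct this.

**Theorem 5** (The good bias). *Suppose Assumption 1 holds, $L$ is not quadratic, and $\mathcal R(0)<\infty$. For $0<s\le2$,*
$$\mathcal R(0)-\mathcal R(sm)\ \ge\ L(-m)-L\big((s-1)m\big)\ >\ 0.$$
*If $n\ge3$, the best fixed bias has $z_j(b)=-\log M_j<0$ for $j\le k$, where $M_j=\mathbb E[1/\bar Y_j]$, and $z_j(b)=0$ for $j>k$.*

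*Proof.* By (2) and $Qm=0$,
$$L(-\delta)-L(sm-\delta)=\int e^{-\lambda\cdot\delta}\big(1-e^{s\lambda\cdot m}\big)\,d\nu+s\int\lambda\cdot m\,d\nu.$$
This is convex in $\delta$, since $\lambda\cdot m<0$. Jensen's inequality gives the first bound. The bound is positive because $L$ is convex and $L(m)<L(-m)$.

For $n\ge3$, Theorem 3 gives
$$\mathcal R(b)-\mathcal R(0)=\sum_{j\le k}a_j\big[M_j(e^{z_j(b)}-1)-z_j(b)\big]+\tfrac12\sum_{j>k}z_j(b)^2.\tag{5}$$
Here $M_j>1$ by Jensen's inequality, and $M_j<\infty$ because $\mathcal R(0)<\infty$. Minimize each term. ∎

## 5 Averaging Corrects the Shift

Consider the iteration $w_{t+1}=w_t-\eta(\nabla\hat L(w_t)+\omega_t)$ and its average $\bar w_T=\frac1T\sum_{t<T}w_t$. By Corollary 2, a point lies on the flat side of its line exactly when $\partial_u\hat L>0$ there.

**Theorem 6** (Averaging finds the flat side). *Suppose Assumption 1 holds and $L$ is not quadratic.*

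*(a) Let $\eta>0$ be arbitrary. If the trajectory is bounded and $\frac1T\sum_{t<T}\omega_t\to0$, then every limit point $\bar w$ of $\bar w_T$ satisfies $\partial_u\hat L(\bar w)\ge0$. The inequality is strict if the least eigenvalue of the empirical covariance of the iterates has a positive lower limit.*

*(b) Let $n\ge3$ and $\mathcal R(0)<\infty$, and let $\alpha>0$ be the least eigenvalue of $\nabla^2L$ over the unit ball. Let the $\omega_t$ be i.i.d., centered and independent of the sample, with nonsingular covariance and $\|\omega_t\|\le\alpha$. If $\|w_0-\hat w\|\le1$, then for all sufficiently small $\eta>0$,*
$$\lim_{T\to\infty}\mathbb E\,L(\bar w_T)<\mathbb E\,L(\hat w).$$

The proof is in Appendix C.

**Remark on Theorem 6.** Part (a) needs no lower bound on a slope ratio, and it allows minibatch noise. Part (b) shows that the bias produced by averaging has a useful size, so that averaging beats exact empirical risk minimization. We claim (b) only for additive noise, since minibatch noise correlates the size of the bias with the shift.

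## 6 Approximate Shifts

In experiments the two losses match only locally and approximately. In this section we replace the global hypotheses of Section 3 by a local one. Let $B$ be the closed ball of radius $R$ about $0$.

**Assumption 2** (Regular minimum). On a neighborhood of $B$, the function $f(x;\cdot)$ is $C^4$, with derivatives of orders $0$ to $4$ bounded uniformly in $x$. The point $0$ is the unique minimizer of $L$ in $B$. Both $H=\nabla^2L(0)$ and $\operatorname{Cov}\nabla f(x;0)$ are positive definite.

We use an optimized version of the shift gap of He et al.:
$$\xi_n=\inf_{\|\delta\|\le R/2,\ \kappa\in\mathbb R}\ \ \sup_{w\in B,\ w+\delta\in B}\big|L(w+\delta)-\kappa-\hat L(w)\big|.$$
Let $\mathcal T=\operatorname{span}\{1,\partial_1L,\dots,\partial_dL\}$, a space of functions on $B$. We write $\xi_n\asymp r_n$ if both $\xi_n/r_n$ and $r_n/\xi_n$ are bounded in probability as $n\to\infty$.

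**Theorem 7** (Three possible shift gaps). *Under Assumption 2, exactly one of the following holds.*

1. *With positive probability $f(x;\cdot)-L\notin\mathcal T$. Then $\xi_n\asymp n^{-1/2}$.*
2. *Almost surely $f(x;\cdot)-L\in\mathcal T$, and $L$ is not a LINEX valley on $B$. Then $\xi_n\asymp n^{-1}$.*
3. *Almost surely $f(x;\cdot)-L\in\mathcal T$, and $L$ is a LINEX valley on $B$. Then $\Pr(\xi_n=0)\to1$.*

*In cases 2 and 3, let $\hat w$ minimize $\hat L$ over $B$, and put*
$$S=H^{-1}\operatorname{Cov}(\nabla f(x;0))H^{-1},\qquad g=\nabla\operatorname{tr}(S\nabla^2L)(0).$$
*Then, for every fixed vector $b$,*
$$\mathbb E\hat w=\frac{H^{-1}g}{2n}+o(n^{-1}),\qquad \mathcal R(b/n)-\mathcal R(0)=\frac{g\cdot b+\frac12b^\top Hb}{n^2}+o(n^{-2}).\tag{6}$$

The proof is in Appendix D. The expansion (6) is of the classical type of Cox and Snell (1968).

**Remark on Theorem 7.** A gap of order $o(1/n)$ on any fixed ball already forces a LINEX valley there. In case 1, shifting leaves the order of the gap unchanged.

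In the other two cases, the best bias in (6) is $-H^{-1}g/n$. It points toward smaller curvature, as measured by $\operatorname{tr}(S\nabla^2L)$. A centered shift with covariance $S/n$ would suggest half of this bias. The other half undoes the displacement $\mathbb E\hat w$.

**Without a shift, the flat side can be worse.** Let $Y$ be uniform on $[3/4,5/4]$. The losses
$$Ye^w-w\qquad\text{and}\qquad Ye^w-(2Y-1)w$$
have the same population loss $e^w-w$, whose flat side is $w<0$. The first is exactly shifted, and its best bias is negative. For the second, $e^{\hat w}=2-1/\bar Y$ has mean less than one. Its risk $\mathcal R(b)=e^b\,\mathbb Ee^{\hat w}-b-\mathbb E\hat w$ is therefore minimized at some $b>0$, and every flat side bias hurts.

## 7 Conclusion

An exact random shift restricts the shape of a landscape severely. Outside the quadratic case, it implies the three phenomena studied by He et al. (2019): the valley is asymmetric, a flat side bias generalizes better, and averaging produces such a bias. It also implies that the shift is not centered.

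A nonconvex network cannot satisfy Assumption 1 globally, so for deep models the shift can only be local, approximate or restricted to some directions. Theorem 7 treats the local question in fixed dimension. We leave open its analogue when $d$ grows with $n$.

## References

- Berger, D. and Schilling, R. L. The (strong) Liouville property for a class of non-local operators. arXiv:2101.01592, 2021.
- Boralevi, A., Draisma, J., Horobeţ, E. and Robeva, E. Orthogonal and unitary tensor decomposition from an algebraic perspective. *Israel J. Math.*, 2017.
- Bradley, A. V., Gomez-Uribe, C. A. and Vuyyuru, M. R. Shift-curvature, SGD, and generalization. arXiv:2108.09507, 2021.
- Caffarelli, L. A. The obstacle problem revisited. *J. Fourier Anal. Appl.*, 1998.
- Cox, D. R. and Snell, E. J. A general definition of residuals. *J. Roy. Statist. Soc. B*, 1968.
- Deny, J. Sur l'équation de convolution $\mu=\mu*\sigma$. *Séminaire Brelot–Choquet–Deny*, 1960.
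- Dieuleveut, A., Durmus, A. and Bach, F. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.
- Dynkin, E. B. Necessary and sufficient statistics for a family of probability distributions. *Uspekhi Mat. Nauk*, 1951.
- Ferguson, T. S. Location and scale parameters in exponential families of distributions. *Ann. Math. Statist.*, 1962.
- Gomez-Uribe, C. A. Studying generalization through data averaging. arXiv:2206.13669, 2022.
- Grzywny, T. and Kwaśnicki, M. Liouville's theorems for Lévy operators. arXiv:2301.08540, 2023.
- He, H., Huang, G. and Yuan, Y. Asymmetric valleys: Beyond sharp and flat local minima. arXiv:1902.00744, 2019.
- Izmailov, P., Podoprikhin, D., Garipov, T., Vetrov, D. and Wilson, A. G. Averaging weights leads to wider optima and better generalization. *UAI*, 2018.
- Keskar, N. S., Mudigere, D., Nocedal, J., Smelyanskiy, M. and Tang, P. T. P. On large-batch training for deep learning: Generalization gap and sharp minima. *ICLR*, 2017.
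- Li, X.-C., Tang, J.-L., Zhang, B., Li, L. and Zhan, D.-C. Exploring and exploiting the asymmetric valley of deep neural networks. *NeurIPS*, 2024.
- Mumford, D. *The Red Book of Varieties and Schemes*. Springer, 1999.
- Nitanda, A., Kikuchi, R., Maeda, S. and Wu, D. Why is parameter averaging beneficial in SGD? An objective smoothing perspective. *AISTATS*, 2024.
- Varian, H. R. A Bayesian approach to real estate assessment. In *Studies in Bayesian Econometrics and Statistics*, 1975.
- Zellner, A. Bayesian estimation and prediction using asymmetric loss functions. *J. Amer. Statist. Assoc.*, 1986.

## A Missing Proof for Theorem 1

Write $Ph(w)=\mathbb E\,h(w+\delta)$. We use the following result.

**Lemma 8** (Deny, 1960, Théorème 3; see also Grzywny and Kwaśnicki, 2023, Theorem 3.1). *Suppose the support of $\delta$ generates a dense subgroup of $\mathbb R^d$. Every continuous $h\ge0$ with $Ph=h$ equals $\int e^{\lambda\cdot w}\sigma(d\lambda)$ for a unique measure $\sigma\ge0$ on $\Lambda\cup\{0\}$.*

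Its hypothesis holds here, since a proper closed subgroup of $\mathbb R^d$ lies in countably many hyperplanes. As $h$ is finite everywhere, $\sigma$ has all exponential moments.

**Step 1: two lower bounds.** Choose $K$ with $\Pr(\|\delta\|\le K)>0$, and let $\phi(y)=y\,\mathbf 1_{\|y\|\le K}$. For a bounded measurable function $\psi$ with bounded support, put
$$\hat\psi(\lambda)=\mathbb E\big[\psi(\delta)(e^{\lambda\cdot\delta}-1)\big].$$
For $\lambda\in\Lambda$ we have
$$-\lambda\cdot m=\mathbb E\chi(\lambda\cdot\delta),\qquad \lambda\cdot\hat\phi(\lambda)=\mathbb E\big[(\lambda\cdot\delta)(e^{\lambda\cdot\delta}-1);\ \|\delta\|\le K\big].$$
Also $t(e^t-1)\ge\chi(t)\ge\frac13\min(t^2,|t|)$ for all real $t$. By compactness and the hyperplane condition,
$$\gamma=\tfrac13\min_{\|v\|=1}\mathbb E\big[\min(|v\cdot\delta|^2,|v\cdot\delta|);\ \|\delta\|\le K\big]>0.$$
It follows that on $\Lambda$,
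$$-\lambda\cdot m\ge\gamma\min(\|\lambda\|^2,\|\lambda\|),\qquad \|\hat\phi(\lambda)\|\ge\gamma\min(\|\lambda\|,1).\tag{7}$$

**Step 2: second differences are bounded below.** For real-valued $\psi$ as above, define
$$D_\psi h(w)=\mathbb E\big[\psi(\delta)\big(h(w+\delta)-h(w)\big)\big].$$
These operators preserve continuity, annihilate constants and commute with each other. They multiply $e^{\lambda\cdot w}$ by $\hat\psi(\lambda)$.

By (1), $P^NL=L+N\kappa_0$ is finite for every $N$. Fubini's theorem therefore lets us commute $D_\psi$ with $P$, and both $D_\psi L$ and $D_\psi^2L$ are $P$-invariant.

Let $\psi_0=\psi-\mathbb E\psi(\delta)$, and set
$$Uh=\mathbb E[\psi_0(\delta)h(\cdot+\delta)]=D_\psi h-\mathbb E\psi(\delta)\,(Ph-h).$$
Then $UL$ differs from $D_\psi L$ by a constant, so $U^2L=D_\psi^2L$. Take independent copies $\delta_1,\dots,\delta_N$ of $\delta$. Expanding the square and using (1),
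$$
\begin{aligned}
0&\le\mathbb E\Big[L\Big(w+\sum_i\delta_i\Big)\Big(\sum_i\psi_0(\delta_i)\Big)^2\Big]\\
&=N(N-1)\Big(D_\psi^2L(w)+\kappa_0\,\mathbb E\psi_0(\delta)^2\Big)+N\,\mathbb E\big[\psi_0(\delta)^2L(w+\delta)\big].
\end{aligned}
$$
Divide by $N^2$ and let $N\to\infty$. The function $D_\psi^2L+\kappa_0\mathbb E\psi_0(\delta)^2$ is thus nonnegative, and it is $P$-invariant. By Lemma 8 it equals $\int e^{\lambda\cdot w}d\sigma_\psi$ for some measure $\sigma_\psi$.

**Step 3: the representation.** Since $D_{\psi'}^2D_\psi^2L=D_\psi^2D_{\psi'}^2L$, uniqueness of Laplace transforms gives $(\hat\psi')^2\sigma_\psi=\hat\psi^2\sigma_{\psi'}$. Define on $\Lambda$
$$\nu=\|\hat\phi\|^{-2}\sum_{j=1}^d\sigma_{\phi_j}.$$
Taking $\psi'=\phi_j$ and summing over $j$ shows that $\sigma_\psi=\hat\psi^2\nu$ on $\Lambda$, for every $\psi$.

By (7), $\int\|\lambda\|^2e^{t\|\lambda\|}d\nu<\infty$ for all $t$. Hence $L_1(w)=\int\chi(\lambda\cdot w)\,d\nu$ is finite and analytic. Since $D_\psi^2$ annihilates affine functions, $D_\psi^2L_1=\int_\Lambda e^{\lambda\cdot w}d\sigma_\psi$.

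Put $q=L-L_1$. Then $D_\psi^2q$ is constant, and by polarization so is $D_\psi D_{\psi'}q$. Let $\psi,\psi'$ be normalized indicators of balls shrinking to points $y,y'$ in the support of $\delta$. In the limit, $\Delta_y\Delta_{y'}q$ is constant, where $\Delta_yq=q(\cdot+y)-q$.

For fixed $y'$, the vectors $y$ with this property form a closed subgroup. So the property extends to all $y$, and then to all $y'$. A continuous function whose third differences vanish is a polynomial of degree at most two. Since $\nabla L(0)=\nabla L_1(0)=0$, we obtain (2) with a symmetric $Q$.

The pair $(Q,\nu)$ is unique, because $\nabla^2L$ is the Laplace transform of $\lambda\lambda^\top\nu$ plus an atom $Q$ at the origin.

**Step 4: $Qm=0$.** For $\lambda\in\Lambda$ we have $\mathbb E\chi(\lambda\cdot(w+\delta))=\chi(\lambda\cdot w)-\lambda\cdot m$. With $J=\int|\lambda\cdot m|\,d\nu$, Tonelli's theorem gives
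$$PL(w)-L(w)=m^\top Qw+\tfrac12\mathbb E[\delta^\top Q\delta]+J.$$
By (1), $J<\infty$ and $Qm=0$. The same identity proves the converse statement.

**Step 5: $Q\succeq0$.** For $a\le0$ and real $b$,
$$\chi(a+b)+\chi(a-b)=2\chi(a)+2e^a(\cosh b-1)\le2|a|+b^2e^{a+|b|}.$$
Fix a unit vector $y$ and $\varepsilon>0$. Since $0$ minimizes $L$ and $Qm=0$,
$$
\begin{aligned}
0&\le\frac{L(\varepsilon t^2m+ty)+L(\varepsilon t^2m-ty)-2L(0)}{t^2}\\
&\le y^\top Qy+2\varepsilon J+\int\|\lambda\|^2\exp\big(t\|\lambda\|+\varepsilon t^2\lambda\cdot m\big)\,d\nu.
\end{aligned}
$$
By (7), the exponent is at most $1/(4\varepsilon\gamma)$ once $t\ge1/(\varepsilon\gamma)$. For each $\lambda$ it tends to $-\infty$ as $t\to\infty$. So the integral tends to zero by dominated convergence. Letting $\varepsilon\to0$ gives $y^\top Qy\ge0$.

Finally, if $m=0$ then $\Lambda$ is empty and $L$ is quadratic. If $L$ is quadratic, uniqueness of its minimizer gives $Q\succ0$, and so $m=0$. ∎

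## B Missing Proof for Theorem 3

We first rule out logarithmic identities between sample means. We use three standard facts about an irreducible complex affine variety $V$ (Mumford, 1999, §§I.7–I.8):

- A nonconstant polynomial function on $V$ omits only finitely many values.
- Every component of a level set of such a function has codimension one.
- If a polynomial map $V\to\mathbb C^2$ has Zariski dense image, there is a nonzero polynomial $G$ such that the fibers over $\{G\ne0\}$ have codimension two.

**Lemma 9.** *Let $n\ge3$ and $k\ge1$. Let $Y_1,\dots,Y_k$ be positive random variables such that every $Y_j$, and every $Y_i/Y_j$ with $i\ne j$, is atomless. Let $Z$ be a real random variable, and let $c_1,\dots,c_k$ be nonzero reals. Then, for $n$ independent copies of $(Y,Z)$, the identity*
$$\sum_jc_j\log\bar Y_j=\bar Z\tag{8}$$
*does not hold almost surely.*

*Proof.* Suppose it does. Let $X\subset\mathbb C^k$ be an irreducible variety of least dimension with $\Pr(Y\in X)>0$, and condition on $Y\in X$. This preserves (8) and the absence of atoms. Every proper subvariety of $X$ has probability zero.

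Let $A$ be the support of $(Y,Z)$ in $(0,\infty)^k\times\mathbb R$. Its projection to the first $k$ coordinates is Zariski dense in $X$. By continuity, (8) holds for every $n$-tuple of points of $A$.

Fix $(y,z)\in A$. As there are no atoms, this point is not isolated. So there is a unit vector $(v,v_0)$ that is a limit of secant directions of $A$ at $(y,z)$. Taking difference quotients of (8) in the first sample gives
$$\sum_j\frac{c_jv_j}{y_j+s_j}=\frac{v_0}n,$$
where $s_j$ is the sum of the $j$-th coordinates of any $n-1$ points of $A$. In particular $v\neq0$, since otherwise $v_0=0$ as well. Clearing denominators,
$$\sum_jc_jv_j\prod_{i\ne j}(y_i+s_i)=\frac{v_0}n\prod_i(y_i+s_i).\tag{9}$$
By Zariski density, (9) holds on the whole irreducible variety $V=X^{n-1}$.

We claim that for almost every $y$ and each $j$, some point of $V$ has $y_j+s_j=0$ and $y_i+s_i\ne0$ for all $i\ne j$. Evaluating (9) at these points gives $v=0$, a contradiction.

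To prove the claim, note that $s_j$ is nonconstant on $V$ and $Y_j$ is atomless. So for almost every $y$, the set $\{s_j=-y_j\}$ is nonempty. Let $W$ be one of its components, which has codimension one. Since $W$ is irreducible, it suffices to show for each $i\ne j$ that $y_i+s_i$ does not vanish identically on $W$. Let $\Gamma\subset\mathbb C^2$ be the Zariski closure of the projection of $X$ to coordinates $i,j$. It is an irreducible curve or the whole plane.

*Case 1: $\Gamma$ is a line.* Then $Y_i=\alpha Y_j+\beta$, and $\beta\ne0$ because $Y_i/Y_j$ is atomless. On $W$ we get $y_i+s_i=n\beta\ne0$.

*Case 2: $\Gamma$ is not a line.* Then $\Gamma+\Gamma$ is Zariski dense in $\mathbb C^2$, since a curve other than a line has two nonparallel tangents. As $n-1\ge2$, the map $(s_i,s_j):V\to\mathbb C^2$ has dense image. Take $G$ as in the third fact.

An irreducible subvariety of codimension one on which $(s_i,s_j)$ is constant must be a component of $\{G(s_i,s_j)=0\}$. There are finitely many such components. So $y_i+s_i$ can vanish identically on $W$ for only finitely many values of $y_j$, and these have probability zero. ∎

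*Proof of Theorem 3.* Let $\mathbf x,\mathbf x'$ be independent samples of size $n$. Let $\mathbf x^{(i)}$ be $\mathbf x'$ with its $i$-th entry replaced by $x_i$, and let $\delta,\delta',\delta^{(i)}$ be the corresponding shifts. For a function $F$, put
$$\mathcal A[F]=F(\delta)-\sum_iF(\delta^{(i)})+(n-1)F(\delta').$$
The same combination of empirical losses vanishes identically. Hence, almost surely, $\mathcal A[L(w+\cdot)]$ is constant in $w$. Taking the Laplacian in $w$ and using (2),
$$\int\|\lambda\|^2\,\mathcal A[e^{\lambda\cdot(\cdot)}]\,e^{\lambda\cdot w}\,d\nu=0\quad\text{for all }w.$$
So $\mathcal A[e^{\lambda\cdot(\cdot)}]=0$ for $\nu$-almost every $\lambda$. By continuity this holds for every $\lambda$ in $\Lambda_\nu=\Lambda\cap\operatorname{supp}\nu$. Taking the gradient in $w$ now gives $Q\,\mathcal A[\mathrm{id}]=0$.

Fix a typical $\mathbf x'$. These identities express $e^{\lambda\cdot\delta}$, for $\lambda\in\Lambda_\nu$, and $Q\delta$ in the form $\sum_ih_i(x_i)$ almost surely. The vector $\delta=-\arg\min\hat L$ is symmetric in the sample. Averaging over permutations therefore expresses each of them as a sample mean.

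Write $e^{\lambda\cdot\delta}=\bar Y_\lambda$. Then $Y_\lambda>0$ almost surely, since otherwise $\bar Y_\lambda\le0$ with positive probability. An atom of $Y_\lambda$ would give an atom of $\lambda\cdot\delta$. For $\lambda\neq\lambda'$, an atom of $Y_\lambda/Y_{\lambda'}$ would give an atom of $(\lambda-\lambda')\cdot\delta$. Assumption 1 excludes both.

Suppose $\sum_jc_j\lambda_j=Qv$, for distinct $\lambda_j\in\Lambda_\nu$ and nonzero $c_j$. Taking the inner product with $\delta$ gives (8), which contradicts Lemma 9. So $\Lambda_\nu$ is linearly independent modulo the range of $Q$. In particular it is a finite set $\{\lambda_1,\dots,\lambda_k\}$.

These vectors and the range of $Q$ span $\mathbb R^d$, since otherwise $L$ would be constant along a line through $0$. Write $Q=\sum_{j>k}\lambda_j\lambda_j^\top$ and $a_j=\nu(\{\lambda_j\})$. Then (2) is a LINEX valley.

We have also shown that $z_j(\delta)=\log\bar Y_j$ for $j\le k$ and $z_j(\delta)=\bar Z_j$ for $j>k$. Here $\mathbb EY_j=1$ because $\lambda_j\in\Lambda$, and $\mathbb EZ_j=0$ because $Qm=0$.

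Let $f_0$ be the right side of (4) without $C$. Direct substitution shows that the sample mean of $f_0$ is $L(\cdot+\delta)$ plus a constant, which also proves the converse. For each $w$, the i.i.d. variables $(f-f_0)(x_i;w)-(f-f_0)(x_i;0)$ therefore sum to zero almost surely, so each is almost surely zero. Applying this to rational $w$ and using continuity gives (4). ∎

## C Missing Proof for Theorem 6

**(a)** Summing the updates gives $\frac1T\sum_{t<T}\nabla\hat L(w_t)\to0$. Pass to a subsequence along which $\bar w_T\to\bar w$ and the empirical laws of the iterates converge to a law $\pi$. Then $\pi$ has mean $\bar w$, and $\int\partial_u\hat L\,d\pi=0$. By (3),
$$\partial_u\hat L(\bar w)=\int\tau(\lambda)\,e^{\lambda\cdot\delta}\Big(\int e^{\lambda\cdot w}\pi(dw)-e^{\lambda\cdot\bar w}\Big)\nu(d\lambda).$$
The bracket is nonnegative by Jensen's inequality. It is positive if $\pi$ has nonsingular covariance.

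**(b)** The vector $v_t=w_t-\hat w$ satisfies
$$v_{t+1}=v_t-\eta\nabla L(v_t)-\eta\omega_t,$$
a recursion that does not involve the sample. Let $\beta$ bound the eigenvalues of $\nabla^2L$ on the unit ball, and take $\eta\le1/\beta$. The map $v\mapsto v-\eta\nabla L(v)$ fixes $0$ and is $(1-\eta\alpha)$-Lipschitz on that ball. So the iterates stay in the ball, and trajectories driven by the same noise merge geometrically.

Starting from time $-\infty$ gives a stationary solution. It is ergodic, being a function of the i.i.d. noise. Let $\pi$ be its law and $b$ its mean. By the ergodic theorem, $\bar w_T\to\hat w+b$ almost surely.

Stationarity gives
$$\int\nabla L\,d\pi=0,\qquad \operatorname{Cov}(\pi)\succeq\eta^2\operatorname{Cov}(\omega)\succ0,$$
and
$$\int\|v\|^2d\pi\le(1-\eta\alpha)\int\|v\|^2d\pi+\eta^2\alpha^2.$$
The first identity says that $z_j(b)=0$ for $j>k$ and $\int e^{z_j}d\pi=1$ for $j\le k$. The last inequality gives $\|b\|^2\le\eta\alpha$. With the strict form of Jensen's inequality, we get
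$$-\|\lambda_j\|\sqrt{\eta\alpha}\le z_j(b)<0\qquad(j\le k).$$

Take $\eta$ so small that $\|\lambda_j\|\sqrt{\eta\alpha}\le\log M_j$ for all $j\le k$. Then every term of the first sum in (5) is negative. Since $L$ is not quadratic, $k\ge1$, and so $\mathcal R(b)<\mathcal R(0)$.

Finally, a LINEX valley satisfies $L(w+v)\le C(1+L(w))$ for $\|v\|\le1$. Dominated convergence gives $\mathbb E\,L(\bar w_T)\to\mathcal R(b)$. ∎

## D Missing Proof for Theorem 7

**Test functionals.** Since $H\succ0$, the functions $1,\partial_1L,\dots,\partial_dL$ are linearly independent on every ball about $0$. Choose $d+1$ interior points of $B$ at which $\mathcal T$ interpolates uniquely, and let $\Pi h\in\mathcal T$ be the interpolant of $h$. A *test functional* is a map $\ell(h)=h(w)-\Pi h(w)$, with $w$ a rational interior point. There are countably many, and a continuous $h$ lies in $\mathcal T$ exactly when they all vanish on it.

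**A good shift is small.** Put $E_n=\hat L-L$. The standard entropy bound for a bounded Lipschitz parametric class gives $\sup_B|E_n|=O_P(n^{-1/2})$. Taking $\delta=0$ shows that $\xi_n=O_P(n^{-1/2})$.

For $\|\delta\|\le R/2$, the oscillation of $L(\cdot+\delta)-L$ on $\frac12B$ is at least $c\|\delta\|$, for some $c>0$. For small $\delta$, this follows from Taylor's formula and linear independence. For the remaining $\delta$ it follows by compactness, because the function is positive at $0$ and negative at $-\delta$.

Choose $(\delta,\kappa)$ with gap at most $\xi_n+n^{-2}$. The oscillation bound gives $\delta=O_P(n^{-1/2})$. Hence, on any fixed compact subset of the interior of $B$,
$$\Big|E_n+\kappa-\delta\cdot\nabla L-\tfrac12\delta^\top\nabla^2L\,\delta\Big|\le\xi_n+O_P(n^{-3/2}).\tag{10}$$

**Case 1.** For some test functional, the bounded centered variable $\ell(f(x;\cdot)-L)$ is not almost surely zero. The central limit theorem gives $|\ell(E_n)|\asymp n^{-1/2}$. By (10), $|\ell(E_n)|\le C\xi_n+O_P(n^{-1})$. Thus $\xi_n\asymp n^{-1/2}$.

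**Cases 2 and 3.** Now
$$f(x;\cdot)=L+\theta(x)\cdot\nabla L+C(x),$$
where $\theta(x)=H^{-1}\nabla f(x;0)$ is bounded and centered, with covariance $S\succ0$. Using the shift $\bar\theta$ shows that $\xi_n=O_P(n^{-1})$. Then (10) and linear independence give $\delta=\bar\theta+O_P(n^{-1})$. So for every test functional,
$$\big|\ell(\bar\theta^\top\nabla^2L\,\bar\theta)\big|\le C\xi_n+O_P(n^{-3/2}).$$

Suppose some $\partial_{ij}L\notin\mathcal T$. Choose $\ell$ so that the quadratic form in $\bar\theta$ on the left is nonzero. Multiplied by $n$, it converges in law to a nonzero quadratic form in a nondegenerate Gaussian vector, which has no atom at zero. Thus $\xi_n\asymp n^{-1}$. In this situation $L$ is not a LINEX valley, since $\chi''=1+\chi'$ puts all second derivatives of a LINEX valley in $\mathcal T$.

Suppose instead that every $\partial_{ij}L\in\mathcal T$. We use the known link between associativity and orthogonal decomposition of a symmetric tensor (Boralevi et al., 2017). In linear coordinates with $H=I$,
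$$\partial_{ij}L=\mathbf 1_{i=j}+\sum_lA_{ijl}\,\partial_lL.$$
Differentiating once and twice at $0$ gives
$$A_{ijl}=\partial_{ijl}L(0),\qquad \partial_{ijrs}L(0)=\sum_lA_{ijl}A_{lrs}.$$
The fourth derivative is symmetric in $i$ and $r$, so the symmetric matrices $A_i=(A_{ijl})_{j,l}$ commute. After a rotation they are all diagonal. By symmetry of the tensor, $A_{ijl}=0$ unless $i=j=l$.

Consequently $\partial_{ij}L=0$ for $i\ne j$, and $\partial_{ii}L=1+\alpha_i\partial_iL$ with $\alpha_i=A_{iii}$. On a convex domain, these equations and $\nabla L(0)=0$ give
$$L=L(0)+\sum_i\chi(\alpha_iw_i)/\alpha_i^2,$$
where a term with $\alpha_i=0$ means $w_i^2/2$. This is a LINEX valley.

For small $\bar\theta$, the function $L+\bar\theta\cdot\nabla L$ is then an exact translate of $L$, up to a constant. The shift has $z_j(\delta)=\log(1+z_j(\bar\theta))$ for $j\le k$ and $z_j(\delta)=z_j(\bar\theta)$ for $j>k$. Hence $\Pr(\xi_n=0)\to1$.

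**The expansion (6).** On $B$ we have $L(w)-L(0)\ge c\|w\|^2$ and $\|\nabla L(w)\|\le C\|w\|$. So $\hat L(\hat w)\le\hat L(0)$ implies $\hat w=O(\|\bar\theta\|)$. For small $\bar\theta$ the minimizer is interior, and $\nabla L(\hat w)=-\nabla^2L(\hat w)\bar\theta$. With $A=\nabla^3L(0)$, Taylor's formula gives
$$
\begin{aligned}
\nabla L(\hat w)&=-H\bar\theta+A[\bar\theta,\bar\theta]+O(\|\bar\theta\|^3),\\
\hat w&=-\bar\theta+\tfrac12H^{-1}A[\bar\theta,\bar\theta]+O(\|\bar\theta\|^3).
\end{aligned}
$$
By boundedness, these estimates also hold when $\bar\theta$ is not small.

We have $\mathbb E\bar\theta=0$, $\mathbb EA[\bar\theta,\bar\theta]=g/n$ and $\mathbb E\|\bar\theta\|^3=O(n^{-3/2})$. This gives the first part of (6), together with $\mathbb E\nabla L(\hat w)=g/n+O(n^{-3/2})$. Expanding $L(\hat w+b/n)$ to second order in $b/n$, and using $\mathbb E\nabla^2L(\hat w)\to H$, gives the second part. ∎
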